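# What Feature Scaling Can Do for Differential Nearest Neighbors: Exact Rates from the Non-Commutative Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Nearest Neighbors Regression (DNNR) averages Taylor predictions from neighbors that are selected in a learned metric. We determine how much the metric can help. For every twice continuously differentiable, non-affine target, with exact labels and a fixed number of neighbors, the error under the best Mahalanobis metric has exact order $n^{-2/r}$. Here $r$ is the *non-commutative rank* of the space spanned by the Hessians of the target. For diagonal scaling, $r$ is the term rank of their sparsity pattern. The number $r$ can equal 2 even if the target depends nonlinearly on all $d$ directions. The lower bound holds even for a metric chosen with knowledge of the data and the target. The upper bound is attained by a scaling algorithm that runs in $O(\log n)$ rounds and does not know $r$. With noisy labels, the same algorithm gives error $O(n^{-2/(4+r)})$. The rates extend to Taylor approximations of every order.

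## 1. Introduction

DNNR (Nader, Sixt and Landgraf, 2022) changes $k$-nearest neighbor regression (KNN) in two ways. Each neighbor contributes a Taylor prediction instead of its label, and the features are rescaled so that distance correlates with prediction error. The error bound in that paper concerns the first change, and a theory of the second is left to future work.

The two changes interact. In their ablation on the Friedman-1 dataset, the learned scaling lowers the mean squared error of DNNR from 1.03 to 0.01. The same scaling *raises* the error of KNN from 3.93 to 7.27. A good metric for DNNR thus appears to measure something other than the relevance of features.

We ask which property of the target decides how fast DNNR converges under its best metric, and whether that metric can be learned. Two natural guesses are the number of directions in which the target is nonlinear and the largest rank of a Hessian. The first can be too large and the second too small. The answer is an invariant from the theory of operator scaling.

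Our contributions are the following:

- We assign to each smooth target and each Taylor order an effective dimension $r$, and prove that no metric beats the corresponding rate (Theorem 1).
- We give a feature scaling algorithm that attains this rate without logarithmic losses and also handles label noise (Theorem 2).
- For first-order DNNR, we identify $r$ as a non-commutative rank and describe all targets for which scaling improves the rate (Proposition 3).

## 2. Related Work

**Metric learning for regression.** Structure-adaptive methods alternate between estimating gradients and reshaping neighborhoods (Hristache et al., 2001; Dalalyan et al., 2008). We borrow this alternation. These methods, like the gradient outer product metric of Trivedi et al. (2014), look for the subspace on which the target depends. The rodeo (Lafferty and Wasserman, 2008) selects diagonal bandwidths for local linear regression and nearly attains error $n^{-2/(4+s)}$ with $s$ relevant variables. Our effective dimension is never larger than these counts, can be 2 when they equal $d$, and comes with a noiseless converse for each individual target. Goldenshluger and Lepski (2009) adapt to unknown structure by selecting from a large family of kernels.

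**Local metrics.** Hessians have been used to shape a separate neighborhood for each query (Noh et al., 2017). Kokot et al. (2026) analyze a local gradient outer product recursion whose expansion contains a term $H\Sigma H$, similar to our update. In mesh adaptation, Mirebeau (2010) expresses the optimal interpolation constant through invariants of the derivatives and determines when it vanishes in the plane. DNNR uses one metric for all queries, and we study the exponent rather than the constant.

**Ranks and scaling.** The non-commutative rank of a matrix space can be described by zero blocks (Fortin and Reutenauer, 2004) and computed by operator scaling (Garg et al., 2020). Derksen (2022) extended it to tensors as the $G$-stable rank, and Jiang (2022) treated symmetric tensors. Our $r$ is a real, symmetric variant. Lemmas 1 and 2 adapt Derksen's characterizations, and the compactness argument in Lemma 1 follows Mirebeau's. Our update is a geodesic gradient step in the sense of Bürgisser et al. (2019), and the gap in Lemma 3 is analogous to their weight margin. Doğan et al. (2026) give recent algorithms for these ranks.

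Those algorithms are given the tensors. We only observe function values, and an arbitrarily small error in the Hessians can raise the rank to $d$. To our knowledge, these ranks have not previously been connected to regression rates.

## 3. Method

**Notation.** The training pairs $(X_i,Y_i)$ are i.i.d., with $X_i\in\mathcal X=[0,1]^d$ and $\eta(x)=\mathbb E[Y\mid X=x]$. The Taylor order is $\mu\ge0$, and $q=\mu+1$.

An invertible matrix $A$ defines the norm $\|v\|_A=|A^{-1}v|$. Its unit ball is $AB$, where $B$ is the Euclidean unit ball. We treat two regimes together. In the *diagonal* regime, which is that of Nader et al., only diagonal $A$ are admissible. In the *full* regime, all invertible $A$ are admissible.

For a symmetric $q$-linear form $T$, let $\|T\|$ be its Frobenius norm and put $(A^*T)(v_1,\dots,v_q)=T(Av_1,\dots,Av_q)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm Fr}$ is the Frobenius norm, and $K^\circ=K-(\operatorname{tr}K/d)I$.

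**DNNR.** Let $\psi_m$ be the polynomial of degree at most $\mu$ that passes through $(X_m,Y_m)$ and fits the $k'$ nearest other training points by least squares. The prediction is

$$\hat\eta_A(x)=\frac1k\sum_{m\in\mathrm{nn}(x,k)}\psi_m(x),\tag{1}$$

where all neighbors are taken in the norm $\|\cdot\|_A$. Order $\mu=0$ is KNN, and $\mu=1$ is standard DNNR. For $\mu\geq2$ we include all mixed monomials.

**Measuring derivatives.** Fix an integer $J$ and divide $\mathcal X$ into $J^d$ cubes $D$ of side $1/J$. Let $N=\binom{d+q}{q}$. Fix disjoint closed cubes $Q_1,\dots,Q_N\subset(0,1)^d$ such that interpolation of degree $q$ is uniquely solvable on any choice of one point from each. Small cubes around $N$ generic points have this property.

Given $A$, the *tiles* are the sets $A(z+[0,1)^d)$ with $z\in\mathbb Z^d$. A *stencil* in such a tile consists of $N$ inputs, one from each set $A(z+Q_l)$. In every tile contained in $D$, we form as many disjoint stencils as possible, without looking at the labels. On each stencil we interpolate the labels by a polynomial of degree at most $q$ in the variable $A^{-1}x$. The estimate $\hat T_D$ is the average of the $q$-th derivatives of these polynomials, or zero if there is no stencil.

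**Feature weighting.** Algorithm 1 keeps the volume of the neighborhood fixed and shrinks it where the measured derivatives are large. The term $A^\top A/h^2$ keeps the neighborhood from becoming too long. The constants $\gamma,t\in(0,1)$ depend only on $d$ and $q$ and are chosen in Appendix C.

> **Algorithm 1: feature scaling.**
> **Require:** $n$ training pairs, integers $k$ and $J$, a noise bound $\sigma\ge0$.
>
> Set $h=1/(6\sqrt d\,J)$, $\tau=\sigma/\sqrt k$ and $A=(k/n)^{1/d}I$. Split the data into $\lceil\log^2n\rceil$ equal batches, discarding any remainder. For each batch in turn:
>
> 1. Compute all $\hat T_D$ from the batch, and set $\hat S=\operatorname{avg}_D\|\hat T_D\|^2$.
> 2. If $\hat S\le\tau^2$, stop.
> 3. Define the symmetric matrix $\hat\Gamma$ by $w^\top\hat\Gamma w=\operatorname{avg}_D\|\hat T_D(w,\cdot,\dots,\cdot)\|^2/\hat S$. In the diagonal regime, keep only its diagonal.
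> 4. Set $K=\hat\Gamma+A^\top A/h^2$. If $\|K^\circ\|_{\rm Fr}\le\gamma/2$, stop.
> 5. Replace $A$ by $\det(I+tK)^{1/(2d)}\,A\,(I+tK)^{-1/2}$.
>
> **Return** $A$ and the score $\hat S^{1/2}+\tau$.

Each point is used in at most one round. For fixed $d,q,J$, the cost is $O(n\log n)$ arithmetic operations.

The update is a variant of the correlation principle of Nader et al. Let $\mu=1$, and let $z$ be a standard Gaussian offset in the scaled coordinates. For an independent random cube $D$, let $\epsilon=z^\top\hat T_Dz-\operatorname{tr}\hat T_D$, which is twice the centered quadratic Taylor error. For admissible symmetric $G$,

$$\operatorname{Cov}(z^\top Gz,\epsilon^2)=8\hat S\operatorname{tr}(G\hat\Gamma),\qquad \operatorname{Var}(z^\top Gz)=2\|G\|_{\rm Fr}^2 .$$

So $\hat\Gamma$ gives the squared distance that correlates best with $\epsilon^2$.

## 4. Theoretical Analysis

**Design assumption.** The inputs have a density on $\mathcal X$ with values in $[f_-,f_+]\subset(0,\infty)$.

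**Smoothness assumption.** The target $\eta$ is in $C^q(\mathcal X)$ and is not a polynomial of degree at most $\mu$.

**Noise assumption.** $\operatorname{Var}(Y\mid X)\le\sigma^2$.

These assumptions hold throughout. Positive constants $c,C$ may depend on the distribution and on all fixed parameters, but never on $n$ or $A$.

Write $T_x=\nabla^q\eta(x)$ and $\mathcal T=\operatorname{span}\{T_x:x\in\mathcal X\}$. Let $U=(u_1,\dots,u_d)$ be an orthonormal basis. For $\mathbf i\in\{1,\dots,d\}^q$, write $T(u_{\mathbf i})=T(u_{i_1},\dots,u_{i_q})$. Call $\mathbf i$ *active* if $T(u_{\mathbf i})\ne0$ for some $T\in\mathcal T$. Define

$$r(U)=\min\Big\{\sum_ja_j:\ a\ge0,\ \ a_{i_1}+\dots+a_{i_q}\ge q\ \text{ for all active }\mathbf i\Big\}.\tag{2}$$

The possible values form a finite set $\mathcal R\subset[1,d]$ that depends only on $d$ and $q$. The **effective dimension** $r$ is $r_{\rm diag}=r(I)$ in the diagonal regime and $r_{\rm full}=\min_Ur(U)$ in the full regime.

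Let $M(A)$ be the Hilbert–Schmidt norm of the map $T\mapsto A^*T$ on $\mathcal T$. It measures the Taylor error on translates of $AB$.

**Lemma 1 (best shape).** *Every admissible $A$ with $\|A\|\le1$ satisfies $M(A)\ge c|\det A|^{q/r}$. For each value of $|\det A|$ in $(0,1]$, some such $A$ satisfies $M(A)\le C|\det A|^{q/r}$.*

In Appendix B we turn this into a lower bound for DNNR.

**Theorem 1 (no metric is faster).** *Fix $k$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$ over the inputs. For all admissible $A$ and all polynomials $\psi_1,\dots,\psi_n$ of degree at most $\mu$, the prediction (1) satisfies*

$$\mathbb P_X\big(|\hat\eta_A(X)-\eta(X)|\ge c\,n^{-q/r}\big)\ge c .$$

The theorem covers every $k'$, every gradient estimator including the exact gradient, and every way of learning the metric. Appendices C and D prove the matching upper bound.

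**Theorem 2 (the best rate can be learned).** *There is $J_0=J_0(\eta,\mu)$ such that the following holds for each fixed $J\ge J_0$. Run Algorithm 1 on one sample of size $n$, and run DNNR with the resulting $A$ on a second, independent sample of size $n$.*

*(a) If $\sigma=0$, fix any $k\ge1$ and $k'\ge\binom{d+\mu}{\mu}-1$, and set $\varepsilon_n=n^{-q/r}$.*

*(b) If $\sigma>0$, run Algorithm 1 with $k=\lceil n^{2q/(2q+\rho)}\rceil$ for each $\rho\in\mathcal R$. Keep the pair $(k,A)$ with the smallest score, take $k'=k$, and set $\varepsilon_n=n^{-q/(2q+r)}$.*

*With probability tending to one, each run stops within $O(\log n)$ rounds. For every $\delta>0$ there is $C$ such that, for large $n$,*

$$\mathbb P\big(|\hat\eta_A(X)-\eta(X)|>C\varepsilon_n\big)\le\delta .$$

*This probability is over both samples and an independent query $X$.*

Both theorems remain true if the prediction is clipped to an interval containing the range of $\eta$.

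It remains to compute $r$. The *non-commutative rank* of a space $\mathcal T$ of bilinear forms on $\mathbb R^d$ is

$$\operatorname{ncrk}\mathcal T=\min\{\operatorname{codim}E_1+\operatorname{codim}E_2:\ T(E_1,E_2)=0\text{ for all }T\in\mathcal T\},$$

where $E_1,E_2$ range over subspaces. It equals the rank of a linear combination of a basis of $\mathcal T$ with non-commuting indeterminates as coefficients (Fortin and Reutenauer, 2004). We use only the displayed formula.

**Proposition 3.**

*(a) For KNN, $r_{\rm diag}$ is the number of features on which $\eta$ depends, and $r_{\rm full}$ is the dimension of the span of its gradients.*

*(b) For $\mu=1$, $r_{\rm diag}$ is the term rank of the Hessian. This is the largest number of entries $\partial_i\partial_j\eta\not\equiv0$ with no two in the same row or column.*

*(c) For $\mu=1$, $r_{\rm full}=\operatorname{ncrk}\mathcal T$. It is also the minimum of $2\dim u+\dim v$ over all orthogonal splittings $x=(u,v,w)$ in which the target has the form*

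$$\eta(x)=g(u,v)+\langle b(u),w\rangle .\tag{3}$$

Thus a metric helps first-order DNNR only through a hidden varying-coefficient structure (Hastie and Tibshirani, 1993). To reach error $\varepsilon$, the best neighborhoods have the following widths:

- Order $1$ along $w$. These directions cost nothing, however relevant they are.
- Order $\sqrt\varepsilon$ along $v$. Each of these directions counts once.
- Order $\varepsilon$ along $u$. Each of these counts twice, because it changes the slope along the long directions $w$.

## 5. Application of the Theoretical Bounds

The rates in this section are for exact labels.

**Friedman-1.** The target is $10\sin(\pi x_0x_1)+20(x_2-\tfrac12)^2+10x_3+5x_4$, with $d=10$. For KNN, $r_{\rm diag}=5$ and $r_{\rm full}=4$. The Hessian involves only $x_0,x_1,x_2$ and has rank 3 at the origin. Since the non-commutative rank is at least the rank of each member, $r=3$ for DNNR in both regimes. Optimal diagonal scaling therefore gives error $n^{-1/5}$ for KNN and $n^{-2/3}$ for DNNR.

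The best DNNR neighborhoods do not shrink along $x_3$ and $x_4$, although KNN needs them to. This is consistent with the ablation quoted in the introduction.

**No direction is irrelevant or linear.** Let $\eta(x)=\sum_{j=2}^dx_j\sin(jx_1)$. Its gradients span $\mathbb R^d$, and its Hessians have no common null vector. Optimally scaled KNN has error $n^{-1/d}$. However, (3) holds with $u=x_1$ and no $v$, so $r=2$. DNNR with Algorithm 1 has error $n^{-1}$ in every dimension. In the full regime, this persists when $\eta$ is composed with an unknown rotation.

**Ordinary rank is not enough.** Let $\eta=x^\top Zy$, where $x,y\in\mathbb R^4$ and $Z$ is a skew-symmetric $4\times4$ matrix of six further variables. Then $d=14$. The Hessian is linear in $(x,y,Z)$, so every member of $\mathcal T$ is the Hessian at some point of $\mathbb R^{14}$. Each is singular: it annihilates $(0,0,Z')$ for a nonzero skew $Z'$ with $Z'x=Z'y=0$.

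Nevertheless $r_{\rm full}=14$. To see this, let $H_l$ be the derivative of the Hessian in the $l$-th variable. Put $\beta_l=3$ for the variables in $x,y$ and $\beta_l=1$ for those in $Z$. Two monomials of $\eta$ share at most one variable, so $\sum_l\beta_lH_l^2$ is diagonal. Its entries are $3(1+3)=12$ for the variables in $x,y$ and $2(3+3)=12$ for those in $Z$. Lemma 2 below, applied to $A=I$ and the family $(\sqrt{\beta_l}H_l)_l$, gives $1/14\ge1/r$. So no metric improves on the usual rate $n^{-2/d}$, although every linear combination of Hessians is singular.

## 6. Conclusion, Limitations, and Future Work

**Conclusion.** The rate that feature scaling can give DNNR is determined by the effective dimension (2). At first order, this is the non-commutative rank of the Hessians. A metric attaining the rate can be learned from a sample no larger than the one used for prediction.

**Limitations.** The results are asymptotic in $n$ for fixed $d$, the constants can be large, and we report no experiments. Algorithm 1 needs a noise bound and a sufficiently large $J$. Theorem 1 concerns DNNR with fixed $k$. It is not a minimax bound, and we prove no converse to Theorem 2(b).

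**Future Work.** We do not know whether gradient descent on the original correlation loss also reaches the optimal exponent. The exact rate for growing $k$ is also open, since Taylor errors of different neighbors can then cancel.

## References

- Bürgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M., Wigderson, A. Towards a theory of non-commutative optimization. FOCS, 2019.
- Dalalyan, A., Juditsky, A., Spokoiny, V. A new algorithm for estimating the effective dimension-reduction subspace. JMLR, 2008.
- Derksen, H. The G-stable rank for tensors and the cap set problem. Algebra & Number Theory, 2022. arXiv:2002.08435.
- Doğan, M. L., Sakabe, K., Walter, M. Convex optimization on moment polytopes. arXiv:2609.06633, 2026.
- Fortin, M., Reutenauer, C. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. Sém. Lothar. Combin., 2004.
- Garg, A., Gurvits, L., Oliveira, R., Wigderson, A. Operator scaling: theory and applications. Found. Comput. Math., 2020.
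- Goldenshluger, A., Lepski, O. Structural adaptation via $L_p$-norm oracle inequalities. Probab. Theory Related Fields, 2009.
- Hastie, T., Tibshirani, R. Varying-coefficient models. J. R. Stat. Soc. B, 1993.
- Hristache, M., Juditsky, A., Polzehl, J., Spokoiny, V. Structure adaptive approach for dimension reduction. Ann. Statist., 2001.
- Jiang, Z. G-stable rank of symmetric tensors and log canonical threshold. Preprint, 2022.
- Kokot, A., Hemmady, A., Thiyageswaran, V., Meila, M. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.
- Lafferty, J., Wasserman, L. Rodeo: sparse, greedy nonparametric regression. Ann. Statist., 2008.
- Mirebeau, J.-M. Optimal meshes for finite elements of arbitrary order. Constr. Approx., 2010. arXiv:1101.0612.
- Nader, Y., Sixt, L., Landgraf, T. DNNR: Differential Nearest Neighbors Regression. ICML, 2022. arXiv:2205.08434.
- Noh, Y.-K., Sugiyama, M., Kim, K.-E., Park, F., Lee, D. Generative local metric learning for kernel regression. NeurIPS, 2017.
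- Trivedi, S., Wang, J., Kpotufe, S., Shakhnarovich, G. A consistent estimator of the expected gradient outerproduct. UAI, 2014.

## Appendix A. General Properties

Let $L=\max_x\|T_x\|$, and let $\omega$ be the modulus of continuity of $x\mapsto T_x$. Since $T_x-T_y\in\mathcal T$,

$$\|A^*T_x\|\le L\,M(A),\qquad\|A^*T_x-A^*T_y\|\le\omega(|x-y|)\,M(A).\tag{4}$$

The second inequality drives both theorems. It says that the scaled derivative varies little relative to $M(A)$, however ill-conditioned $A$ is.

For a tuple $\mathbf i$, put $m(\mathbf i)=\frac1q\sum_le_{i_l}$, where $(e_j)$ is the standard basis. The constraints in (2) then read $\langle a,m(\mathbf i)\rangle\ge1$. For $s\in\mathbb R^d$, put $s_{\mathbf i}=\prod_ls_{i_l}$.

**McDiarmid's inequality.** Suppose a function of $n$ independent variables changes by at most 2 when one variable changes. Then it falls more than $u$ below its mean with probability at most $e^{-u^2/(2n)}$.

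*Proof of Lemma 1.* Let $\nu_{\mathbf i}(U)$ be the norm of the functional $T\mapsto T(u_{\mathbf i})$ on $\mathcal T$. For a singular value decomposition $A=U\operatorname{diag}(s)O$,

$$M(A)^2=\sum_{\mathbf i}\nu_{\mathbf i}(U)^2s_{\mathbf i}^2 .$$

For the second claim, take an optimal pair $(U,a)$ in (2) and set $s_j=\theta^{a_j}$ with $0<\theta\le1$. Then $|\det A|=\theta^r$ and $M(A)\le C\theta^q$.

For the first claim, note that the $\nu_{\mathbf i}$ are continuous. So each basis $U_0$ has a neighborhood on which $\nu_{\mathbf i}\ge\nu_{\mathbf i}(U_0)/2>0$ for all $\mathbf i$ active at $U_0$. Finitely many such neighborhoods cover the orthogonal group. Hence there is $c>0$ such that every $U$ admits a $U_0$ with $\nu_{\mathbf i}(U)\ge c$ for all $\mathbf i$ active at $U_0$. In the diagonal regime, take $U=U_0=I$.

These tuples satisfy $s_{\mathbf i}\le\theta:=M(A)/c$. If $\theta\ge1$, we are done. Otherwise $a_j=q\log s_j/\log\theta$ is feasible in (2) for $U_0$. Thus $r\le q\log|\det A|/\log\theta$, which means $\theta\ge|\det A|^{q/r}$. ∎

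For a finite family $(T_D)$ in $\mathcal T$, not all zero, define $S$ and the symmetric matrix $\Gamma$ by

$$S=\operatorname{avg}_D\|A^*T_D\|^2,\qquad w^\top\Gamma w=\operatorname{avg}_D\|(A^*T_D)(w,\cdot,\dots,\cdot)\|^2/S .$$

For an orthonormal basis $(o_j)$, the numbers $p_{\mathbf i}=\operatorname{avg}_D(A^*T_D)(o_{\mathbf i})^2/S$ sum to one. They are symmetric in the entries of $\mathbf i$, so

$$o_j^\top\Gamma o_j=\sum_{\mathbf i}p_{\mathbf i}\,m_j(\mathbf i).\tag{5}$$

In the diagonal regime, we replace $\Gamma$ by its diagonal and always use $o_j=e_j$. Then (5) still holds.

**Lemma 2.** *For every admissible $A$, $\|\Gamma\|\ge1/r$.*

*Proof.* Take an optimal pair $(U,a)$. We choose $(o_j)$ so that $p_{\mathbf i}>0$ implies $\langle a,m(\mathbf i)\rangle\ge1$. In the diagonal regime, $o_j=e_j$ does this.

In the full regime, order the basis so that $a_1\le\dots\le a_d$, and apply Gram–Schmidt to $A^{-1}u_1,\dots,A^{-1}u_d$. Then $Ao_j\in\operatorname{span}(u_1,\dots,u_j)$. If $p_{\mathbf i}>0$, multilinearity gives an active tuple $\mathbf i'$ with $\mathbf i'\le\mathbf i$ entrywise. Hence $\langle a,m(\mathbf i)\rangle\ge\langle a,m(\mathbf i')\rangle\ge1$.

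By (5), $r\|\Gamma\|\ge\sum_ja_j\,o_j^\top\Gamma o_j=\sum_{\mathbf i}p_{\mathbf i}\langle a,m(\mathbf i)\rangle\ge1$. ∎

*Proof of Proposition 3.* (a) Here $r(U)$ counts the vectors $u_j$ that are not orthogonal to all gradients. This gives $r_{\rm diag}$. Those vectors span a space containing every gradient, and a suitable $U$ makes it equal to the span of the gradients.

(b) Fix $U$. By the König–Egerváry theorem, the term rank of the active pattern equals the minimum of $\sum_i\alpha_i+\sum_j\alpha'_j$ over $\alpha,\alpha'\ge0$ with $\alpha_i+\alpha'_j\ge1$ on active pairs. The minimum is attained at 0/1 vectors. The pattern is symmetric, so the substitutions $a=\alpha+\alpha'$ and $\alpha=\alpha'=a/2$ show that this minimum is $r(U)$.

(c) Given a 0/1 optimum, let $E_1=\operatorname{span}\{u_i:\alpha_i=0\}$ and $E_2=\operatorname{span}\{u_j:\alpha'_j=0\}$. These spaces show that $\operatorname{ncrk}\mathcal T\le r(U)$ for every $U$.

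Conversely, let $E_1,E_2$ attain $\operatorname{ncrk}\mathcal T$. By symmetry, $T(E_1\cap E_2,\,E_1+E_2)=0$ for all $T\in\mathcal T$. Choose orthonormal coordinates $w$ on $E_1\cap E_2$, $v$ on its orthogonal complement in $E_1+E_2$, and $u$ on $(E_1+E_2)^\perp$. Giving weights $2,1,0$ to $u,v,w$ is feasible in (2). Its cost is

$$2\dim u+\dim v=2d-\dim(E_1+E_2)-\dim(E_1\cap E_2)=\operatorname{ncrk}\mathcal T .$$

In these coordinates, $\nabla_w\eta$ has zero derivative along $(v,w)$. Slices of $\mathcal X$ are convex, so $\nabla_w\eta$ is a function $b(u)$, and (3) follows. Finally, every representation (3) makes the weights $2,1,0$ feasible, so none has a smaller cost. ∎

## Appendix B. Proof of Theorem 1

**Step 1: polynomials fail on every small ellipsoid.** Choose interior points $x_1,x_2,\dots$ of $\mathcal X$ such that the $T_{x_j}$ form a basis of $\mathcal T$. Then $\max_j\|F^*T_{x_j}\|\ge cM(F)$ for every matrix $F$. The expression $\max_{|v|=1}|T(v,\dots,v)|$ is a norm on symmetric forms. So there is $c_1>0$ such that every $F$ admits an index $j=j(F)$ and a vector $v$ with

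$$|v|=\frac1{2q},\qquad|(F^*T_{x_j})(v,\dots,v)|\ge c_1M(F).$$

Fix $h\in(0,1)$ such that $\omega(2h)\le c_1/2$ and all balls $x_j+2hB$ lie in $\mathcal X$.

Let $\|F\|\le h$ and $y\in x_{j(F)}+hB$. Let $\psi$ have degree at most $\mu$, and put $g(z)=(\eta-\psi)(y+Fz)$. For $|z|\le1/2$, the finite difference

$$\sum_{l=0}^q(-1)^{q-l}\binom ql\,g(z+lv)$$

is an average of the values $(F^*T_x)(v,\dots,v)$ over points $x\in y+FB$. By (4), its absolute value is at least $c_1M(F)/2$. Hence $|g(z+lv)|\ge2^{-q-1}c_1M(F)$ for some $l$. So $q+1$ translates of the subset of $B$ where this inequality holds cover $B/2$. Therefore

$$\operatorname{vol}\{x\in y+FB:\ |\eta(x)-\psi(x)|\ge cM(F)\}\ge c|\det F| .\tag{6}$$

**Step 2: DNNR is a polynomial near isolated clusters.** Let $A=U\operatorname{diag}(s)O$ be admissible. Multiplying $A$ by a scalar does not change any neighbors. For $n\ge h^{-d}$, we may therefore assume that $F=U\operatorname{diag}(\min(s_j,h))$ has $|\det F|=1/n$. In the diagonal regime we take $U=I$, so $F$ is admissible. For $x,x'\in\mathcal X$,

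$$\|x-x'\|_A\le\|x-x'\|_F\le\|x-x'\|_A+\sqrt d/h .$$

Put $R=4+\sqrt d/h$. Call $y\in x_{j(F)}+hB$ *isolated* if exactly $k$ inputs are within $F$-distance 1 of $y$ and all others are farther than $R$. In that case, every $x\in y+FB$ is within $A$-distance 2 of those $k$ inputs and at $A$-distance more than 3 from the others. So $\hat\eta_A$ equals a single polynomial of degree at most $\mu$ on $y+FB$.

**Step 3: every metric has many isolated clusters.** All $F$ with $\|F\|\le h$ and $|\det F|=1/n$ satisfy $\|F^{-1}\|\le n$. Take a $1/(2n)$-net of this set in operator norm, with at most $(Cn)^{d^2}$ members. For every $F$, some member $F_0$ defines a norm within a factor 2 of $\|\cdot\|_F$.

For each $F_0$ and $j$, fix a maximal set of points $y\in x_j+hB$ at mutual $F_0$-distance greater than $4R$. The $F_0$-balls of radius $4R$ around them cover $x_j+hB$, so there are at least $cn$ points.

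For each such $y$, consider the event that exactly $k$ inputs are within $F_0$-distance $1/2$ and no other input is within $2R$. Its probability is at least

$$\binom nk(c/n)^k(1-C/n)^{n}\ge c' .$$

The balls of radius $2R$ are disjoint, so moving one input affects at most two of these events. By McDiarmid's inequality and a union bound, with probability at least $1-e^{-cn}$, at least $cn$ of the events occur for every pair $(F_0,j)$.

For any $A$, this yields $cn$ isolated points $y$ with disjoint sets $y+FB$. Summing (6) over them shows that the error is at least $cM(F)$ on a set of $\mathbb P_X$-measure at least $c$. Lemma 1 gives $M(F)\ge cn^{-q/r}$. ∎

**Clipping.** The points with $\min\eta<\eta(x)<\max\eta$ are dense in $\{x:T_x\ne0\}$, because $\eta$ is not constant on any ball in that set. We can choose the $x_j$ among them. For small $h$, a clipped prediction on $x_j+2hB$ then has error at least $\min(c,|\hat\eta_A-\eta|)$, so Theorem 1 is unchanged. In Theorem 2, clipping can only reduce the error.

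## Appendix C. Analysis of the Feature Scaling

In this appendix, $h$ and $\tau$ are as in Algorithm 1. Put $P=A^\top A/h^2$ and $V=k/n$. In both cases of Theorem 2, $1/n\le V\le2n^{-1/(2q+1)}$ for large $n$. Let $T_D$ be the value of $T_x$ at the center of $D$, and define $S=S(A)$ and $\Gamma$ from this family.

As $J\to\infty$, the quadratic forms $\phi\mapsto\operatorname{avg}_D\phi(T_D)^2$ on the dual of $\mathcal T$ converge to the positive definite form $\int\phi(T_x)^2dx$. Apply this to each coordinate of $T\mapsto A^*T$ and sum. For large $J$ we get

$$\sqrt{S(A)}\ge c_0M(A)\quad\text{for all }A,\tag{7}$$

where $c_0$ does not depend on $J$.

### C.1 Approximate balance suffices

The next lemma is the reason that no logarithm is lost. A fixed accuracy in the stopping rule already forces the optimal exponent.

**Lemma 3.** *There is $\gamma=\gamma(d,q)\in(0,1)$ with the following property. If $A$ is admissible, $\|A\|\le1$ and $\|(\Gamma+P)^\circ\|\le\gamma$, then $\sqrt S\le C|\det A|^{q/r}$.*

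*Proof.* Let $\lambda=\operatorname{tr}(\Gamma+P)/d$. Since $\operatorname{tr}\Gamma=1$, we have $\lambda\ge1/d$. Lemma 2 gives $\lambda+\gamma\ge1/r$, and hence

$$1/\lambda\le r+d^2\gamma .\tag{8}$$

Take singular vectors with $Ao_j=s_ju_j$. By (5), for every $j$,

$$\Big|\sum_{\mathbf i}p_{\mathbf i}m_j(\mathbf i)+s_j^2/h^2-\lambda\Big|\le\gamma .\tag{9}$$

Let $\mathcal I=\{\mathbf i:p_{\mathbf i}\ge\gamma\}$ and $\mathcal J=\{j:s_j^2\ge\gamma h^2\}$. Let $\mathcal C\subset\mathbb R^{d+1}$ be the cone generated by $(m(\mathbf i),1)$ for $\mathbf i\in\mathcal I$, by $(e_j,0)$ for $j\in\mathcal J$, and by $(0,1)$. It contains the point

$$\frac1\lambda\Big[\sum_{\mathbf i\in\mathcal I}p_{\mathbf i}\,(m(\mathbf i),1)+\sum_{j\in\mathcal J}\frac{s_j^2}{h^2}\,(e_j,0)\Big].$$

By (9), the first $d$ coordinates of this point are within $d(d^q+2)\gamma$ of 1. By (8), the last is at most $r+d^2\gamma$. After adding a nonnegative multiple of $(0,1)$, we see that $(\mathbf 1,r)$ is within distance $C(d,q)\gamma$ of $\mathcal C$.

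Given $d$ and $q$, only finitely many pairs $(\mathcal C,r)$ are possible, and each cone is closed. Choose $\gamma$ so that $C(d,q)\gamma$ is below every positive distance between such a cone and such a point. Then $(\mathbf 1,r)\in\mathcal C$. So there are $w_{\mathbf i}\ge0$ and $v_j\in[0,1]$ with

$$\mathbf 1=\sum_{\mathcal I}w_{\mathbf i}m(\mathbf i)+\sum_{\mathcal J}v_je_j,\qquad\sum_{\mathcal I}w_{\mathbf i}\le r .$$

For $\mathbf i\in\mathcal I$ we have $\gamma\le p_{\mathbf i}\le L^2s_{\mathbf i}^2/S$. Thus $s_{\mathbf i}\ge\theta:=\sqrt{\gamma S}/L$. Also $\theta\le1$, because $S\le L^2$. Therefore

$$|\det A|=\prod_{\mathcal I}s_{\mathbf i}^{\,w_{\mathbf i}/q}\prod_{\mathcal J}s_j^{v_j}\ \ge\ \theta^{r/q}(\sqrt\gamma\,h)^d .$$

Solving for $\sqrt S$ proves the claim. ∎

### C.2 The update

**Lemma 4.** *Let $n$ be large enough that $V^{1/d}\le h$.*

*(a) Every iterate satisfies $|\det A|=V$ and $P\preceq2I$. In particular, $\|A\|\le\sqrt2h\le1$.*

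*(b) Let $\Phi(A)=q^{-1}\log S(A)+\operatorname{tr}P$. There is $t=t(d,q)>0$ such that every update with $\|\hat\Gamma-\Gamma\|_{\rm Fr}\le\gamma/4$ lowers $\Phi$ by at least $t\gamma^2/16$.*

*Proof.* (a) Both properties hold initially, and the update preserves the determinant. Assume $P\preceq2I$, which is equivalent to $(AA^\top)^{-1}\succeq I/(2h^2)$. Since $\det P\le1$, some eigenvalue of $P$ is at most 1. Hence $\operatorname{tr}K\le1+1+2(d-1)=2d$. By the AM–GM inequality, $\theta:=\det(I+tK)^{1/d}\le1+2t$. Since $K\succeq P$, the next iterate $A'$ satisfies

$$(A'A'^\top)^{-1}=\theta^{-1}A^{-\top}(I+tK)A^{-1}\succeq\theta^{-1}\Big((AA^\top)^{-1}+\frac t{h^2}I\Big)\succeq\frac I{2h^2}.$$

(b) In this part, constants depend only on $d$ and $q$. The update is $A'=Ae^{-G/2}$ with $G=(\log(I+tK))^\circ$. Since $0\preceq K\preceq3I$, we have $\|G\|\le Ct$ and $\|G-tK^\circ\|_{\rm Fr}\le Ct^2$. In an eigenbasis $(o_j)$ of $G$ with eigenvalues $g_j$,

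$$\frac{S(A')}{S(A)}=\sum_{\mathbf i}p_{\mathbf i}e^{-q\langle g,m(\mathbf i)\rangle},\qquad\operatorname{tr}P'=\sum_je^{-g_j}o_j^\top Po_j .$$

Use $\log x\le x-1$, the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$, and (5). For small $t$ this gives

$$\Phi(A')-\Phi(A)\le-\operatorname{tr}\big(G(\Gamma+P)\big)+Ct^2\le-t\operatorname{tr}\big(K^\circ(\Gamma+P)\big)+C't^2 .$$

An update occurs only if $\|K^\circ\|_{\rm Fr}>\gamma/2$. Since $\Gamma+P=K+(\Gamma-\hat\Gamma)$, the last trace is at least

$$\|K^\circ\|_{\rm Fr}\big(\|K^\circ\|_{\rm Fr}-\gamma/4\big)\ge\gamma^2/8 .$$

It remains to take $t\le\gamma^2/(16C')$. ∎

### C.3 Derivative approximation

**Lemma 5.** *Uniformly over fixed $A$ with $\|A\|\le\sqrt2h$ and $|\det A|=V$, one batch satisfies*

$$\max_D\|\hat T_D-A^*T_D\|\le C(d,q)\,\omega(\sqrt d/J)\,M(A)+\tau/\log n$$

*with probability $1-o(\log^{-2}n)$.*

*Proof.* By compactness of the $Q_l$, the linear map from the $N$ labels of a stencil to the $q$-th derivative of their interpolant has norm at most $C(d,q)$.

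Consider a tile in $D$. By (4) and Taylor's theorem, $z\mapsto\eta(Az)$ is within $C(d,q)\omega(\sqrt d/J)M(A)$ there of a polynomial of degree at most $q$ whose $q$-th derivative is $A^*T_D$. Interpolation reproduces this polynomial. This gives the first term for exact labels, provided $D$ contains a stencil.

Let $n_D$ be the number of stencils in $D$. The stencils are disjoint. So, given the inputs, the noise in $\hat T_D$ has mean square at most $C\sigma^2/n_D$.

We now bound $n_D$ from below. Tiles have volume $V$ and diameter at most $\sqrt{2d}\,h<1/(4J)$. Those meeting the concentric cube of side $1/(2J)$ therefore lie in $D$, and there are at least $(2J)^{-d}/V$ of them.

Let $n'$ be the batch size. Divide the batch into $\lfloor n'/g\rfloor$ groups of size $g=\min(n',\lfloor1/V\rfloor)$. Then $g\to\infty$ and $c/\log^2n\le gV\le1$. Fix a group and a tile in $D$. The group has exactly one input in each of the $N$ regions $A(z+Q_l)$ with probability at least

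$$\frac{g!}{(g-N)!}(cV)^N(1-f_+V)^g\ge c'(gV)^N .$$

Different groups give disjoint stencils. Hence

$$\mathbb E\,n_D\ge c\,n'(gV)^{N-1}\ge c'n/\log^{2N}n .$$

Moving one input changes $n_D$ by at most 2. By McDiarmid's inequality, $n_D\ge\mathbb E\,n_D/2$ except with probability $o(1/n)$.

For $\sigma=0$ this completes the proof. For $\sigma>0$, Chebyshev's inequality shows that the noise then exceeds $\tau/\log n$ with probability at most $CV\log^{2N+2}n$. This is polynomially small in $n$, and the number of cubes is fixed. ∎

### C.4 The output

**Lemma 6.** *Let $J\ge J_0$. With probability tending to one, Algorithm 1 stops within $O(\log n)$ rounds, and its output satisfies*

$$c\,(M(A)+\tau)\le\hat S^{1/2}+\tau\le C\,(V^{q/r}+\tau).$$

*Proof.* Let $\zeta=\gamma/48$. Choose $J_0$ so that, for $J\ge J_0$, (7) holds and the first term in Lemma 5 is at most $\zeta\sqrt S$. Each iterate is independent of the batch used to examine it. By Lemmas 4(a) and 5 and a union bound, with probability tending to one, every round satisfies

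$$|\hat S^{1/2}-\sqrt S|\le\Delta:=\big(\operatorname{avg}_D\|\hat T_D-A^*T_D\|^2\big)^{1/2}\le\zeta(\sqrt S+\tau).\tag{10}$$

We work on this event. By (10), the score is within a factor $1\pm\zeta$ of $\sqrt S+\tau$. With (7), this proves the first inequality of the lemma.

If the algorithm stops in step 2, the score is at most $2\tau$.

In a round that passes step 2, we have $\tau<\hat S^{1/2}$. Then (10) gives $\tau\le2\sqrt S$, and so $\Delta\le3\zeta\sqrt S$. Flatten the family $(A^*T_D)$ to a matrix with $d$ rows, and scale it to a matrix $Z$ of unit Frobenius norm. Define $\hat Z$ from $(\hat T_D)$ in the same way. Then $\|\hat Z-Z\|_{\rm Fr}\le2\Delta/\sqrt S\le6\zeta$. The matrices $\Gamma$ and $\hat\Gamma$ are $ZZ^\top$ and $\hat Z\hat Z^\top$, or their diagonals. Hence

$$\|\hat\Gamma-\Gamma\|_{\rm Fr}\le12\zeta=\gamma/4 .$$

If the algorithm stops in step 4, it follows that $\|(\Gamma+P)^\circ\|\le\gamma$. Lemma 3 then gives $\sqrt S\le CV^{q/r}$, which proves the second inequality.

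In every other round, $\Phi$ falls by a fixed amount by Lemma 4(b). All iterates satisfy $0\le\operatorname{tr}P\le2d$. By (7) and Lemma 1, they also satisfy $cn^{-2q/r}\le S\le L^2$. So $\Phi$ stays in an interval of length $O(\log n)$. The algorithm therefore stops within $O(\log n)$ rounds, before the batches run out. ∎

## Appendix D. DNNR Error in a Given Metric

**Lemma 7.** *Let $k$ and $k'$ be as in Theorem 2(a), or as in one of the runs of Theorem 2(b). For every $\delta>0$ there is $C$ such that, for large $n$ and every fixed $A$ with $\|A\|\le1$ and $|\det A|=k/n$,*

$$\mathbb P\big(|\hat\eta_A(X)-\eta(X)|>C(M(A)+\sigma/\sqrt k)\big)\le\delta .$$

*Proof.* Choose $\beta\in(0,1)$ so that the query is within $\beta$ of the boundary with probability at most $\delta/4$. Condition on a query $x$ farther inside. Put $z_i=A^{-1}(X_i-x)$. These points have density at most $f_+k/n$, and the fitted polynomials are unaffected by this change of variables.

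*Locating the neighbors.* Fix $R\ge1$. Multiply the shortest semi-axis of $x+AB$ by $R$ and all others by $\beta$. The shortest semi-axis was at most $(k/n)^{1/d}$, which tends to zero. So for large $n$, the new ellipsoid lies in both $\mathcal X$ and $x+RAB$. The expected number of $z_i$ in $RB$ is therefore at least $c\beta^{d-1}Rk$.

By Chebyshev's inequality, we can fix $R$ so that $RB$ contains at least $k+k'+1$ points with probability at least $1-\delta/4$. All points used by the prediction then lie in $3RB$.

*Bounding the weights.* When the fits are unique, $\hat\eta_A(x)=\sum_iw_iY_i$. The weights depend only on the inputs and reproduce polynomials of degree at most $\mu$. We claim that, outside a further event of probability $\delta/4$, the fits are unique and

$$\sum_i|w_i|\le C,\qquad\sum_iw_i^2\le C/k .\tag{11}$$

In case (a), consider a tuple of $k'+1$ points in $3RB$, the first being the point through which the fit passes. Let $\Lambda$ be the sum of the absolute weights of its prediction at 0, with $\Lambda=\infty$ if the fit is not unique. Since $k'+1\ge\binom{d+\mu}\mu$, $\Lambda$ is finite almost everywhere. The expected number of sample tuples in $3RB$ with $\Lambda>C$ is at most

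$$(f_+k)^{k'+1}\operatorname{vol}\{\Lambda>C\}.$$

This is below $\delta/4$ for large $C$. Since $k$ is fixed, (11) follows.

In case (b), $k'=k\to\infty$. Consider polynomials $\psi$ of degree at most $\mu$ whose coefficient vectors have unit norm. By compactness, $\operatorname{vol}\{z\in3RB:|\psi(z)|\le2\kappa\}$ tends to zero uniformly in $\psi$ as $\kappa\to0$. Fix $\kappa$ so that each such set contains at most $k/4$ points in expectation.

Take a finite $\kappa$-net of these polynomials in the supremum norm on $3RB$, and apply Chebyshev's inequality to its members. With probability tending to one, every $\psi$ then has $|\psi(z_i)|\le\kappa$ at no more than $k/2$ points of $3RB$. Thus *every* set of $k$ points in $3RB$ satisfies $\sum_i\psi(z_i)^2\ge k\kappa^2/2$ for all $\psi$.

In particular, each fit has a Gram matrix of at least $(k\kappa^2/2)I$ on the polynomials that vanish at $z_m$. Its prediction is therefore $Y_m+\sum_ic_{mi}(Y_i-Y_m)$, with $k$ coefficients satisfying $|c_{mi}|\le C/k$. Averaging over $m$ gives $\sum_i|w_i|\le C$ and $\max_i|w_i|\le C/k$. This proves (11).

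*Bounding the error.* By (4), $\eta(x+Az_i)$ differs from the value of its Taylor polynomial of degree $\mu$ about $z=0$ by at most $(3R)^qLM(A)$ at every point used. With (11), this gives

$$\Big|\sum_iw_i\eta(X_i)-\eta(x)\Big|\le CM(A).$$

Given the inputs, the noise term is centered and has variance at most $C\sigma^2/k$. Chebyshev's inequality bounds it by $C\sigma/\sqrt k$, except with probability $\delta/4$. ∎

*Proof of Theorem 2.* The output of Algorithm 1 is independent of the second sample. By Lemma 4(a), it satisfies the conditions of Lemma 7. The number of runs is bounded, so Lemma 6 holds for all of them with probability tending to one. This proves the claim on the number of rounds.

Apply Lemma 7 with $\delta/2$. Together with Lemma 6, it shows that the error is at most $C$ times the selected score with probability at least $1-\delta$.

In case (a), the score is at most $Cn^{-q/r}$. In case (b), the selected score is at most that of the run with $\rho=r$. For that run,

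$$\hat S^{1/2}+\tau\le C\big((k/n)^{q/r}+\sigma/\sqrt k\big)\le C'n^{-q/(2q+r)} .\qquad∎$$
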